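# Non-adaptive threshold group testing with arbitrary thresholds and gap: bounds on the number of tests and fast decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In threshold group testing, between $u$ and $d$ of $n$ items are defective. A pool tests positive when it holds at least $u$ defectives and negative when it holds at most $\ell$. For the $g=u-\ell-1$ counts in between, an adversary picks the outcome. We study non-adaptive schemes that work for every defective set, with $g\ge1$ and up to $e$ erroneous outcomes. Known bounds on the number of tests can be exponential in $u$ even when $g=1$, and known decoders inspect all $\binom nu$ subsets of size $u$. Bui, Cheraghchi, and Echizen asked for a smaller dependence on $u$ together with a decoder.

We make three contributions, in which both thresholds and the gap may grow with $d$. The first is a lower bound, for $n\ge8d^2$, in terms of an explicit sum $\Lambda(d,\ell,u)$. The second is a scheme with $g^{O(1)}\cdot O(\Lambda\,(d\ln n+e))$ tests that makes at most $g$ false positives and $g$ false negatives. Its decoding time is $d^{O(g)}\mathrm{poly}(\ln n,e)$ for every $u$. When $n\ge 8d^2$ and $e\ge d\ln n$, its number of tests is optimal up to a factor polynomial in $g$. For smaller $e$, a further factor $d\ln d$ remains. The third contribution concerns a larger allowance of $\Delta$ mistakes of each kind, where $g\le\Delta\le d/2-1$ and $n\ge8d^2$. If any non-adaptive scheme meets this allowance with $t$ tests, then $O(\Delta)$ mistakes can be attained with tests and decoding time polynomial in $t$, $d$, and $\ln n$.

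## I. Introduction

Group testing began with Dorfman's proposal to screen blood samples in pools [1]. In his model, one defective item makes a pool positive. Real assays may react reliably only to larger amounts, and they have an inconclusive range. Damaschke [2] captured this with *threshold group testing* (TGT), which has two thresholds $\ell<u$ and gives no guarantee on pools whose number of defectives lies strictly between them. He showed that the defective set can be found up to $g=u-\ell-1$ false positives and $g$ false negatives, and no better in general.

We consider non-adaptive TGT in the "for all" model, where one matrix must serve every defective set. Chen and Fu [3] gave a decoder for this model based on disjunct matrices. Bui, Cheraghchi, and Echizen [4] corrected its analysis, lowered the cost of erroneous outcomes, and traded accuracy for speed. All of these decoders examine every $u$-subset of the items.

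Cheraghchi [5] showed that $O(d^{g+2}\ln d\,\ln(n/d))$ tests suffice for constant $u$. He also proved a lower bound of $\Omega(d^{g+2}\log_dn+ed^{g+1})$ for threshold designs. His upper bound comes with no efficient decoder, and it hides a factor $c_u=(8u)^u$ [4]. The conclusion of [4] asks whether $c_u$ can be reduced and a decoder supplied.

Other work treats different settings. TGT without a gap is studied in [6]–[8], where the efficiently decodable designs can still be exponential in $u$. Random outcomes inside the gap are studied in [9], [10]. Sharp results for random defective sets without a gap appear in [11], [12].

### A. Contributions

Put $k=g+1$, and define

$$\lambda_s=\binom{s+g}{u-1}\Big/\binom{s-k}{\ell},\qquad \Lambda=\sum_{s=u}^d\lambda_s. \tag{1}$$

The first contribution (Theorem 1) is a lower bound. For $n\ge8d^2$, Damaschke's accuracy requires $\Omega\big(k^{-2}\Lambda\,(e+1+\ln n/\ln\Lambda)\big)$ tests.

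The second contribution (Theorem 3) attains that accuracy with $O(k^3\Lambda(k^4d\ln n+e))$ tests and decoding time $d^{O(g)}\mathrm{poly}(\ln n,e)$. The threshold does not appear in the exponent. The time is polynomial in the number of tests whenever $g\le d^{1-\varepsilon}$ for a fixed $\varepsilon>0$. The main idea is to compare pairs of $k$-subsets instead of classifying $u$-subsets.

The third contribution (Theorems 2 and 4) treats an allowance of $\Delta\ge g$ mistakes of each kind. Put $r=\Delta+1$ and

$$\Phi=\max\Big\{\Big(1+\frac{kd}{ur}\Big)^k,\ \Big(\frac ur\Big)^k\Big\}. \tag{2}$$

For $r\le d/2$ and $n\ge8d^2$, at least $(e+1)\Phi^{1/16}/(2r(r+1))$ tests are needed. Conversely, $O(\Delta)$ mistakes can be attained with tests and time polynomial in $\Phi$, $d$, $\ln n$, and $e$. So, up to a constant factor in accuracy, there is no superpolynomial gap between what the tests can determine and what can be decoded.

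Several tools are borrowed. Theorem 1 uses a permutation argument in the style of Lubell [13]. Concatenating a list-recoverable code with independent random matrices is due to Indyk, Ngo, and Rudra [14]. Our item scores are the correlation estimator of one-bit compressed sensing [15]. Growing solutions one point at a time is a form of iterative compression [16]. Rounding a linear program built from noisy subset counts goes back to Dinur and Nissim [17].

### B. Comparison

In Table I, $\Psi=\big(\frac{d+k}{u}\big)^u\big(\frac{d+k}{d-\ell}\big)^{d-\ell}$. Accuracy is given as (false positives, false negatives).

**Table I.** Non-adaptive "for all" schemes with a gap.

| Scheme | Number of tests $t$ | Decoding time | Accuracy |
|---|---|---|---|
| Chen and Fu [3] | $O((e+1)\Psi d\ln n)$ | at least $\binom nu$ | $(g,g)$ |
| Bui et al. [4] | $O(\Psi(d\ln n+e))$ | at least $\binom nu$ | $(g,g)$ or weaker |
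| Cheraghchi [5], $e=0$ | $O(c_ud^{g+2}\ln d\ln\frac nd)$ | none given | $(g,g)$ |
| **Theorem 3** | $O(k^3\Lambda(k^4d\ln n+e))$ | $d^{O(g)}\mathrm{poly}(\ln n,e)$ | $(g,g)$ |
| **Theorem 4** | $(d\Phi)^{O(1)}(\ln n+e)$ | $\mathrm{poly}(d,\Phi,\ln n,e)$ | $(O(\Delta),O(\Delta))$ |

*1) Number of tests.* For fixed $g$, Lemma 2 gives $\Lambda=\Theta(d^{g+1}/u^g+u^{g+1})$. Without errors, $O(d^{g+2}\ln n)$ tests therefore suffice uniformly in $u$. For $u\le d^{(g+1)/(2g+1)}$, the bound improves to $O(u^{-g}d^{g+2}\ln n)$. This answers the question of [4] for $n\ge d^{1+\varepsilon}$, where $\ln n$ and $\ln(n/d)$ have the same order.

The simulations in [4] use a growing gap, with $u=0.2d$ and $\ell=0.1d$. There $\Psi=2^{0.7524\ldots d}$. By Lemma 2 and Theorems 1 and 3, the optimum for $e=0$ and $n\ge8d^2$ is $2^{(0.2995\ldots+o(1))d}\ln n$.

*2) Decoding time.* The decoders of [3], [4] are polynomial in $n$ only for bounded $u$. For a fixed gap, ours is polynomial in $d$, $\ln n$, and $e$ at every threshold. Our matrices are sampled at random, and we have not optimized constants.

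## II. Preliminaries

### A. Notations

Throughout, $g\ge1$, $k=g+1=u-\ell$, and $u\le d\le n$. For a set size $s$, we write $m=s-\ell$. Thus $m\ge k$ and $u+m=s+k$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are absolute unless $g$ is declared fixed. We write $\mathrm e=2.718\ldots$, and $\mathrm{KL}$ for binary relative entropy.

### B. Problem definition

A test, or row, is a set $T\subseteq[n]$. Its outcome *contradicts* a set $F$ if it is positive while $|T\cap F|\le\ell$, or negative while $|T\cap F|\ge u$.

The defective set $S$ satisfies $u\le|S|\le d$. The adversary knows $S$ and the matrix. It may return any outcomes, provided that at most $e$ of them contradict $S$.

Two sets are *$\Delta$-close* if each has at most $\Delta$ elements outside the other. A scheme has *accuracy $\Delta$* if its output is always $\Delta$-close to $S$.

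A test *separates* the ordered pair $(F,F')$ if $|T\cap F|\ge u$ and $|T\cap F'|\le\ell$. Either outcome of such a test contradicts one of the two sets.

### C. Binomial estimates

**Lemma 1.** Let $Y\sim\mathrm{Bin}(\nu,p)$, with $0<p<1$, have standard deviation $\varsigma$. Let $0\le j\le\nu$ and $\delta=|j/\nu-p|$.

(a) $\Pr[Y=j]\ge(\nu+1)^{-1}\exp(-\nu\,\mathrm{KL}(j/\nu\,\|\,p))$. If $0<j<\nu$, the first factor may be replaced by $(8j(\nu-j)/\nu)^{-1/2}$.

(b) $\mathrm{KL}(j/\nu\,\|\,p)\le\min\big\{\frac{\delta^2}{p(1-p)},\ 3\delta\ln\big(1+\frac{\delta}{p(1-p)}\big)\big\}$.

(c) $\Pr[Y=j]\le C/\varsigma$. If $\varsigma\ge4$, every integer within $3\varsigma$ of the mean has probability at least $c/\varsigma$.

(d) $\min\{\Pr[Y\le j],\Pr[Y\ge j]\}\le C(1+\varsigma)\Pr[Y=j]$.

*Proof.* Parts (a) and (c) are standard consequences of Stirling's formula, and the first bound in (b) is the $\chi^2$ bound.

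For the second bound in (b), assume by symmetry that $j/\nu>p$. The inequality $\ln x\le x-1$ gives $\mathrm{KL}\le\delta\ln(1+\delta/p)+\delta^2/(1-p)$. Now apply $z\le2\ln(1+z)$ to $z=\delta/(1-p)\le1$.

For (d), let $j_0$ be a mode, and assume by symmetry that $j\ge j_0$. Log-concavity gives
$$\frac{\Pr[Y\ge j]}{\Pr[Y=j]}\le\frac{\Pr[Y\ge j_0]}{\Pr[Y=j_0]}.$$
Chebyshev's inequality gives $\Pr[Y=j_0]\ge c/(1+\varsigma)$. ∎

### D. The quantity $\Lambda$

**Lemma 2.**

(a) $1-k/m\le\lambda_{s+1}/\lambda_s\le1+k/m$.

(b) $\max\{\lambda_u,\lambda_d\}\le\Lambda\le d\max\{\lambda_u,\lambda_d\}\le d^{O(g)}$.

(c) $\Lambda\ge\max\{3,\ d\sqrt u/3,\ (1+d/g)^{g/2}\}$.

(d) For fixed $g$, $\Lambda=\Theta(d^{g+1}/u^g+u^{g+1})$.

*Proof.* Expanding (1) gives

$$\lambda_s=\frac{\binom{s+g}{g}}{\binom{u-1}{g}}\cdot\frac{\binom sk}{\binom mk},\qquad \frac{\lambda_{s+1}}{\lambda_s}=\frac{s+k}{s-k+1}\cdot\frac{m-k+1}{m+1}. \tag{3}$$

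Part (a) follows from $m\le s$. The ratio in (3) exceeds 1 exactly when $(2k-1)(m+1)-k(s+k)>0$. This expression increases with $s$, so $\lambda_s$ is largest at an endpoint. This proves (b).

For (c), note that $\lambda_u=\binom{u+g}{k}\ge\binom{u+1}2$ and $\lambda_s\ge s/u$. Hence $\Lambda\ge3$, $u^2\le2\Lambda$, and $d^2/u\le4\Lambda$. The last two bounds give $d\sqrt u\le3\Lambda$. Since $\lambda_u\ge\binom{u-1}{g}$, we also have $\Lambda^2\ge\lambda_u\lambda_d\ge\binom{d+g}g\ge(1+d/g)^g$.

For fixed $g$, (3) gives $\lambda_s=\Theta((s/u)^g(s/m)^{g+1})$. Summing separately over $s\le2u$ and $s>2u$ proves (d). ∎

## III. Review of Chen and Fu's approach and the main idea

Chen and Fu [3] discard every $u$-subset that lies in too many negative pools. They then grow a set all of whose $u$-subsets survive. To discard a subset, their matrix supplies a pool that contains it and avoids the other defectives. This is the source of both $\Psi$ and $\binom nu$.

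We use a weaker signal. Let $A$ consist of $k$ defectives and $B$ of $k$ non-defectives. Let $Y$ count the defectives outside $A$ in a random pool.

- A pool that contains $A$ and avoids $B$ must be positive when $Y\ge\ell$.
- A pool that contains $B$ and avoids $A$ can be positive only when $Y\ge\ell+1$.

Whatever the adversary does, pools of the first kind are positive more often. The decoder can detect this without knowing $Y$. We learn nothing about subsets that mix defectives and non-defectives, but the next lemma shows that this is not needed.

**Lemma 3.** Let $\succ$ be a relation on disjoint $k$-subsets of $[M]$ such that $A\succ B$ and $B\succ A$ never both hold. Call $F\subseteq[M]$ *dominant* if $A\succ B$ for all $k$-sets $A\subseteq F$ and $B\subseteq[M]\setminus F$. Dominant sets of equal size are $g$-close, and all dominant sets can be listed in time $M^{O(k)}$.

*Proof.* Suppose that dominant sets $F,F'$ have equal size and are not $g$-close. Choose $k$-sets $A\subseteq F\setminus F'$ and $B\subseteq F'\setminus F$. Then $A\succ B$ and $B\succ A$, which is impossible.

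So there are at most $(M+1)^{2g+1}$ dominant sets, and the same holds on each ground set $[i]$. A set that is dominant in $[i+1]$ restricts to one that is dominant in $[i]$. The list for $[i+1]$ is therefore obtained by checking both extensions of each member of the list for $[i]$. ∎

## IV. Lower bounds on the number of tests

**Lemma 4.** Consider a scheme with accuracy $r-1$. Let $Z,A_0,\dots,A_r$ be disjoint sets with $|A_i|=r$ and $u\le|Z|+r\le d$. Then at least $e+1$ tests separate some pair $(Z\cup A_i,Z\cup A_j)$.

*Proof.* A test that separates no pair has an outcome that contradicts none of the sets $Z\cup A_i$. If there are at most $e$ other tests, then one outcome vector is admissible for all $r+1$ sets. The output on this vector must meet every $A_i$. It then has at least $r$ elements outside $Z\cup A_0$, a contradiction. ∎

### A. First result

**Theorem 1.** Let $n\ge8d^2$. Every non-adaptive scheme with accuracy $g$ has
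$$t\ge\frac{\Lambda}{k(k+1)}\max\Big\{e+1,\ \frac{\ln n}{10\ln\Lambda}\Big\}.$$

*Proof.* Fix a test $T$. Let $Z,A,B$ be random disjoint sets of sizes $s-k,k,k$. Let $Q_s(T)$ be the probability that $T$ separates $(Z\cup A,Z\cup B)$. Separation means that $A\subseteq T$, $B\cap T=\emptyset$, and $|T\cap Z|=\ell$.

Order the items at random and record their membership in $T$. All initial patterns of length $s+k$ with exactly $u$ ones have the same probability $\pi_s$. Thus $Q_s(T)=\binom{s-k}{\ell}\pi_s$. The $u$th member of $T$ occupies position $s+k$ with probability $\binom{s+g}{u-1}\pi_s=\lambda_sQ_s(T)$. These events are disjoint for different $s$, so
$$\sum_{s=u}^d\lambda_sQ_s(T)\le1.$$

Summing over the tests, we find an $s$ with $\sum_TQ_s(T)\le t/\Lambda$. Put $\mu=k(k+1)t/\Lambda$. For random $Z,A_0,\dots,A_k$ with $|Z|=s-k$, the expected number of tests that separate some pair is at most $\mu$. Lemma 4 gives $\mu\ge e+1$.

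For the second bound, draw disjoint sets $Z,A_0',\dots,A_k'$ with $|Z|=s-k$ and $|A_i'|=k-1$, and two further items $x,x'$. Call $T$ *relevant* if $|T\cap Z|=\ell$ and $T$ contains one of the $A_i'$ and avoids another. The expected number of relevant tests containing exactly one of $x,x'$ is at most $2\mu$. Fix everything except $x'$ so that this bound still holds.

By Markov's inequality, at least $(n-d-k^2)/2\ge3n/8$ items $x'$ have a column within distance $4\mu$ of the column of $x$ on the relevant tests. The number of such columns is at most
$$\sum_{i\le4\mu}\binom ti\le\Lambda^{4\mu}(1+1/\Lambda)^t\le\Lambda^{5\mu}.$$
No $k+1$ of these items share a column. Otherwise, adding one of them to each $A_i'$ would violate Lemma 4. Hence $\Lambda^{5\mu}\ge3n/(8k)\ge\sqrt n$. ∎

### B. Second result

**Theorem 2.** Let $n\ge8d^2$ and $k\le r=\Delta+1\le d/2$. Every non-adaptive scheme with accuracy $\Delta$ has $t\ge(e+1)\Phi^{1/16}/(2r(r+1))$.

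*Proof.* Draw disjoint $Z,A,B$ of sizes $s-r,r,r$. Suppose that each test separates $(Z\cup A,Z\cup B)$ with probability at most $Q$. Averaging in Lemma 4 gives $t\,r(r+1)Q\ge e+1$. We bound $Q$ for two values of $s$.

Take $s=d$ and put $p=|T|/n$. Independent uniform draws of $d+r$ items are distinct with probability at least $1/2$. At the cost of a factor 2, we may therefore treat the counts $a,b,z$ of $T$ on $A,B,Z$ as independent binomials. Separation implies $a-b\ge k$ and $z\le\ell$. Set
$$\xi=\frac{kd}{8ur},\qquad \eta=\frac{2r\xi^2}{d(1+\xi)}\le\frac14.$$
By Markov's inequality, the probability of separation is at most
$$\mathbb E\big[(1+\xi)^{a-b-k}(1-\eta)^{z-\ell}\big]\le(1+\xi)^{-k}\,\mathrm e^{2\eta\ell}\exp\Big(p\Big[\frac{r\xi^2}{1+\xi}-(d-r)\eta\Big]\Big).$$
The bracket is not positive, and $2\eta\ell\le\frac k2\cdot\frac{\xi}{1+\xi}\le\frac k2\ln(1+\xi)$. So we may take $Q=2(1+\xi)^{-k/2}$, which is at most $2(1+8\xi)^{-k/16}$.

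The second term of (2) matters only if $r\le u$. In that case take $s=u$. A separating test contains $Z\cup A$ and avoids some $k$-subset of $B$. By exchangeability, this has probability at most $\binom rk/\binom{u+k}k\le(r/u)^k$. ∎

## V. Non-adaptive algorithms for arbitrary thresholds and gap

### A. Reduction to a small set of points

Fix a large integer constant $C_0$, and put $M_0=C_0d^4$ and $M=M_0^2$. We call the elements of $[M]$ *points*.

Both schemes consist of $N$ *blocks*. Block $j$ has a map $h_j:[n]\to[M]$ and an inner matrix $\mathcal G_j$ with $M$ columns. Its tests are the sets $h_j^{-1}(T)$, where $T$ is a row of $\mathcal G_j$. If $h_j$ is injective on $S$, the block is an instance of TGT on $[M]$ with defective set $h_j(S)$.

We use the following result of Guruswami and Sudan [18]. Given $P$ distinct pairs in $\mathbb F_q^2$, all polynomials of degree less than $\kappa$ whose graphs contain more than $\sqrt{\kappa P}$ of the pairs can be found in time $\mathrm{poly}(P,q)$. A family of maps into a set of size $K$ is *universal* if any two inputs collide under at most a $1/K$ fraction of its members [19].

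**Lemma 5.** Let $\mathcal G$ be a random inner matrix. For all $X,G\subseteq[M]$, let $\mathsf E(X,G)$ be a property that $\mathcal G$ has with probability at least $1-3/M$. Given $N'\ge0$, one can sample $N$ blocks, with $N'\le N=O(N'+k^4d\ln n/\ln d)$, so that the following hold with probability at least $1/2$.

(a) Given lists $L_j\subseteq[M]$ of size at most $4d$, only $O(k^2d)$ items $x$ have $h_j(x)\in L_j$ in at least $N/(10k)$ blocks. They can be found in time $\mathrm{poly}(N,d,\ln n)$.

(b) For all $S,S'\subseteq[n]$ with $|S|\le d$ and $|S'|\le4d$, at least $0.95N$ blocks are *sound for $(S,S')$*. This means that $h_j$ is injective on $S\cup S'$ and that $\mathcal G_j$ has property $\mathsf E(h_j(S),h_j(S'))$.

(c) For lists as in (a), let $\mathrm{Lift}(L_1,\dots,L_N)$ be the set of items listed in at least $N/2$ blocks. Let $|S|\le d$, and let $1\le D\le d$ be an integer. Suppose that in at least $0.9N$ blocks, $h_j$ is injective on $S$ and $L_j$ is $D$-close to $h_j(S)$. Then the lifted set is $4D$-close to $S$.

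*Proof.* Choose a prime $q$ between $C_0k^3d\lceil\log_2n\rceil$ and twice that number. Put
$$\kappa=\lceil\ln n/\ln q\rceil,\quad N_0=C_0k^3d\kappa,\quad N_1=\max\{C_0k\lceil\ln q/\ln d\rceil,\lceil N'/N_0\rceil\},\quad N=N_0N_1.$$
Identify the items with distinct polynomials of degree less than $\kappa$ over $\mathbb F_q$, and fix $N_0$ evaluation points. Take independent uniformly random maps $\psi_1,\dots,\psi_{N_1}:\mathbb F_q\to[M_0]$. For $j=(a,b)$, where $a$ is an evaluation point and $b\le N_1$, set
$$h_j(x)=\big(\psi_b(x(a)),\ \phi_j(x)\big).$$
The maps $\phi_j:[n]\to[M_0]$ are drawn independently from a universal family. The $\mathcal G_j$ are independent copies of $\mathcal G$.

(a) Put $\alpha=1/(20k)$ and $E=161kd$. Fix $U\subseteq\mathbb F_q$ of size $E$, and reveal the values of the maps $\psi_b$ on $U$ one at a time. Each repeats an earlier value of the same map with conditional probability at most $E/M_0$. The probability of at least $\alpha N_1E/2$ repeats is at most
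$$\Big(\frac{2\mathrm eE}{\alpha M_0}\Big)^{\alpha N_1E/2}\le d^{-\alpha N_1E/2}\le q^{-2E}.$$
Except with probability $q^{-E}$, every such $U$ therefore satisfies $\sum_b|\psi_b(U)|\ge(1-\alpha/2)N_1E$.

For each $a$, collect the field elements $z$ such that $\psi_b(z)$ is a first coordinate in $L_{(a,b)}$ for at least $\alpha N_1$ values of $b$. A set $U$ of $E$ collected elements would have $\sum_b|\psi_b(U)|\le4dN_1+(1-\alpha)N_1E$, which is too small. So fewer than $EN_0$ pairs $(a,z)$ are collected.

An item listed in $2\alpha N$ blocks passes through at least $\alpha N_0>\sqrt{\kappa EN_0}$ of these pairs, so [18] finds it. Two polynomials share fewer than $\kappa$ pairs. For $J=4E/\alpha$ we have $J\kappa\le\alpha N_0$, so $J$ such items would cover at least $J\alpha N_0/2>EN_0$ pairs. There are therefore fewer than $J$ of them.

(b) Fix $S$, $S'$, and the maps $\psi_b$. The blocks fail independently, each with probability at most $25d^2/M_0+3/M\le2^{-20}/d$. The probability that $N/20$ of them fail is at most $2^N(2^{-20}/d)^{N/20}=d^{-N/20}$. A union bound over at most $(n+1)^{5d}$ pairs proves (b).

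(c) Each omitted defective is missed in at least $0.4N$ of the stated blocks, and each such block misses at most $D$ defectives. So at most $2.5D$ are omitted.

Suppose that a set $S'$ of $4D$ non-defectives is lifted. Each of its members is listed in at least $0.35N$ stated blocks that are also sound for $(S,S')$. Each such block lists at most $D$ members of $S'$. This gives $1.4D\le D$, a contradiction. ∎

To *resize* a set to size $s$ means to delete arbitrary items if it is too large, or to add arbitrary items if it is too small. Resizing to $|S|$ preserves $D$-closeness to $S$, for every $D$.

### B. First proposed algorithm

**Theorem 3.** For all $\ell\ge0$, $\ell+2\le u\le d\le n$, and $e\ge0$, there is a non-adaptive scheme with accuracy $g$ and
$$O\big(k^3\Lambda\,(k^4d\ln n+e)\big)$$
tests. Its decoder is deterministic and runs in time $d^{O(g)}\mathrm{poly}(\ln n,e)$. A description of the matrix can be sampled within the same time bound, and it is valid with probability at least $1/2$.

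The comparisons of Section III are noisy when the number of defectives in a pool has large variance. In that case we first compute a rough estimate of $S$, and use it to discard pools whose count is far from the threshold. The comparisons then give accuracy $4g$, and a bounded search improves this to $g$.

#### 1) Encoding

We split the sizes $s\in[u,d]$ into *classes*. Start with $m_1=d-\ell$. While $m_i\ge k$, define
$$p_i=\frac u{u+m_i},\qquad\sigma_i^2=\frac{um_i}{u+m_i},\qquad w_i=\Big\lceil\frac{m_i}{4(\sigma_i+k)}\Big\rceil,\qquad m_{i+1}=m_i-w_i.$$
Class $i$ consists of the $w_i$ sizes with $m_{i+1}<m\le m_i$. These satisfy $m\ge3m_i/4$. If $w_i\ge2$, they also satisfy $m>3k$, so no class extends below $s=u$.

For $s$ in class $i$, write $p=p_i$, $\sigma=\sigma_i\ge1$, and $v=p(1-p)$. Since $pm_i=(u+m_i)v=\sigma^2$, we have

$$0\le u-(s+k)p=p(m_i-m)\le\sigma/4,\qquad\tfrac34\sigma^2\le(s+k)v\le\sigma^2. \tag{4}$$

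Define $P_s=v^k\Pr[\mathrm{Bin}(s-k,p)=\ell]$.

Let $C_1\ge4$ be a constant, to be fixed in Lemma 7. Call the class *wide* if $\sigma\ge1000C_1k$, and *narrow* otherwise. Put $\chi_i=1$ for wide classes and $\chi_i=0$ for narrow ones. Let $\tau=\lceil\ln M\rceil$.

The inner matrix has
$$R_i=\Big\lceil C_2\tau\Big(k^2\max_{s\text{ in class }i}P_s^{-1}+\chi_i(u+m_i)\Big)\Big\rceil$$
rows of class $i$. Each such row contains each point independently with probability $p_i$. The constant $C_2$ is chosen last and is sufficiently large.

**Lemma 6.** $\sum_iR_i=O(\tau k^3\Lambda)$.

*Proof.* By (1), (4), and Lemma 1(a,b),
$$\lambda_sP_s=\frac u{u+m}\Pr[\mathrm{Bin}(u+m,p)=u]\ge\frac{cp}{\sigma}=\frac{c\sigma}{m_i}\ge\frac c{8kw_i}.$$
Since $(w_i-1)k/m\le1/3$, Lemma 2(a) shows that the values $\lambda_s$ within a class differ by at most a constant factor. Hence $\max_sP_s^{-1}\le Ck\sum_s\lambda_s$ within each class. The first terms of the $R_i$ therefore total $O(\tau k^3\Lambda)$.

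In a wide class, $w_i\ge m_i/(8\sigma)$. So
$$u+m_i\le8w_i\sqrt{u+u^2/m_i}\le8\sum_{m_{i+1}<m\le m_i}\big(\sqrt u+u/\sqrt m\big).$$
Over all classes this totals $O(d\sqrt u)$, which is $O(\Lambda)$ by Lemma 2(c). ∎

We apply Lemma 5 with $N'=20e/\tau$. Since $\tau=\Theta(\ln d)$, this gives the number of tests in Theorem 3.

For a wide class, set
$$D=\lceil C_1^2k^2/v\rceil,\qquad\beta=\sqrt{Dv}.$$
Then $C_1k\le\beta\le2C_1k\le\sigma/500$, and (4) gives $D\le s/100$. The count of a row on any set of between $s-4D-k$ and $s$ points has standard deviation in $[0.8\sigma,\sigma]$. By Lemma 1(c):

> (∗) Such a count takes each value with probability at most $C/\sigma$. It takes each integer value within $\sigma$ of its mean with probability at least $c/\sigma$.

The constants in (∗) do not depend on $C_1$.

#### 2) Decoding

Fix a block and a guess $s$ for $|S|$. Scores and comparisons use only the rows in the class of $s$.

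*Scores.* The score of a point is the number of positive rows containing it.

*Comparisons.* Let $A,B$ be disjoint $k$-sets of points, and let $G$ be a set of points called the *guide*. In a wide class, a row $T$ is *retained* if
$$\big|\,|T\cap(G\setminus(A\cup B))|-\ell\,\big|\le9\beta.$$
In a narrow class, every row is retained. Among the retained rows that contain $A$ and avoid $B$, let $N^+(A,B)$ be the number of positive ones and $N^-(A,B)$ the number of negative ones.

Let $Y\sim\mathrm{Bin}(s-k,p)$. If $\Pr[Y\ge\ell]\le\Pr[Y\le\ell]$, define $A\succ B$ to mean $N^+(A,B)>N^+(B,A)$. Otherwise define it to mean $N^-(A,B)<N^-(B,A)$. Lemma 3 applies in both cases.

*Approval.* For $S'\subseteq[n]$, let $\mathsf F_j(S')$ be the family of sets $F\subseteq[M]$ such that

- $u\le|F|\le d$,
- $|F\,\triangle\,h_j(S')|\le4g$, and
- at most $\tau$ outcomes of block $j$ contradict $F$.

Block $j$ *approves* $S'$ if this family is nonempty and all its members are $g$-close to $h_j(S')$.

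**Algorithm 1.** For each $s=u,\dots,d$:

1. If the class of $s$ is wide, take the $s$ points of highest score in each block. Lift these lists and resize the result to size $s$, obtaining $S_1$. If the class is narrow, put $S_1=\emptyset$.
2. In each block, compute $\succ$ with guide $h_j(S_1)$. Take a dominant set of size $s$, or $\emptyset$ if there is none. Lift these lists and resize the result to size $s$, obtaining $S_2$.
3. For every $S'$ obtained by deleting at most $4g$ items from $S_2$, call $\mathrm{Search}(S',4g)$.

**Procedure $\mathrm{Search}(S',i)$.**

1. If $|S'|>d$, return.
2. If at least $N/2$ blocks approve $S'$, output $S'$ and halt.
3. If $i=0$, return.
4. Let $L_j$ be a member of $\mathsf F_j(S')$ that is not $g$-close to $h_j(S')$, or $\emptyset$ if there is none. For each item $x$ found by Lemma 5(a), call $\mathrm{Search}(S'\cup\{x\},i-1)$.

#### 3) Correctness

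In Lemmas 7–9, the sets $X,G\subseteq[M]$ are fixed and $s=|X|\in[u,d]$. Each lemma states a property that the inner matrix has with probability at least $1-1/M$. The property holds *simultaneously for all outcome vectors in which at most $\tau$ outcomes contradict $X$*.

**Lemma 7.** If the class of $s$ is wide, the $s$ points of highest score form a set that is $D$-close to $X$.

*Proof.* It suffices to show that every $D$-set $K\subseteq X$ has a larger total score than every $D$-set $K'$ disjoint from $X$.

For a row $T$, let $a,b,z$ be its counts on $K$, $K'$, and $X\setminus K$. They are independent, and $a$ and $b$ have the same law. Put $\xi=a-b$. If the outcome $y\in\{0,1\}$ does not contradict $X$, then
$$y\xi\ge\zeta:=\xi^+\mathbf 1[z+a\ge u]-\xi^-\mathbf 1[z+a>\ell].$$
Exchanging $a$ and $b$ in the second term gives
$$\mathbb E\zeta=\mathbb E\big[\xi^+\big(\mathbf 1[z\ge u-a]-\mathbf 1[z>\ell-b]\big)\big].$$

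If $\xi\ge k$, the difference of indicators equals $\mathbf 1[u-a\le z\le\ell-b]$. If $0<\xi<k$, it is nonzero for fewer than $k$ values of $z$. By (∗), the terms of the second kind contribute at least $-Ck^2/\sigma$.

By Lemma 1(c), with probability at least $c$ we have both $a-Dp\in[\beta,2\beta]$ and $b-Dp\in[-2\beta,0]$. Then $\xi\ge\beta$, and $[u-a,\ell-b]$ contains at least $\beta/2$ integers. By (4), all of them lie within $\sigma$ of $\mathbb Ez$. Therefore
$$\mathbb E\zeta\ge(c\beta^2-Ck^2)/\sigma,$$
with constants independent of $C_1$. We fix $C_1$ so large that $\mathbb E\zeta\ge c\beta^2/\sigma$.

Next, $|\zeta|\le|\xi|$ and
$$\mathbb E\exp(\pm\xi/\beta)=\big(1+2v(\cosh(1/\beta)-1)\big)^D\le\mathrm e^2.$$
Bernstein's inequality for subexponential variables [20] shows that the sum of $\zeta$ over the $R_i$ rows is at least $cR_i\beta^2/\sigma$, except with probability $2\exp(-cR_i\beta^2/\sigma^2)$.

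Since $\beta^2/\sigma^2=D/(u+m_i)$, this probability is at most $2\exp(-cC_2\tau D)$. The sum is at least $cC_2\tau D\sigma>\tau D$, while the erroneous outcomes cost at most $\tau D$. A union bound over at most $M^{2D}$ pairs $(K,K')$ completes the proof. ∎

**Lemma 8.** Suppose that the class of $s$ is narrow, or that $|G|=s$ and $G$ is $4D$-close to $X$. Then $X$ is dominant for the comparisons made with guess $s$ and guide $G$.

*Proof.* Fix $k$-sets $A\subseteq X$ and $B\subseteq[M]\setminus X$. Put $X'=X\setminus A$ and $Y=|T\cap X'|$, and let $\mathsf R$ be the event that $T$ is retained. The pair $(Y,\mathsf R)$ is independent of $T\cap(A\cup B)$. The event $\mathsf R$ is the same for $(A,B)$ and $(B,A)$.

Let $\mathsf H$ be the event $Y\ge\ell$ if $\succ$ uses $N^+$, and the event $Y\le\ell$ otherwise. We claim that

$$\Pr[\mathsf R,\,Y=\ell]\ge c\Pr[Y=\ell],\qquad\Pr[\mathsf R,\mathsf H]\le Ck\Pr[\mathsf R,\,Y=\ell]. \tag{5}$$

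In a narrow class this follows from Lemma 1(d), because $Y$ has standard deviation at most $\sigma=O(k)$.

In a wide class, put $G'=G\setminus(A\cup B)$. Let $U,V,V'$ be the counts of $T$ on $X'\cap G'$, $X'\setminus G'$, and $G'\setminus X'$. The last two sets have at most $4D$ points each, and their sizes differ by at most $k$.

By Chebyshev's inequality, with probability at least $1/2$ both $V$ and $V'$ lie within $4\beta$ of their means. In that case $|V-V'|\le9\beta$, and $\ell-V$ lies within $\sigma$ of $\mathbb EU$. If also $U=\ell-V$, then $Y=\ell$ and the row is retained. So (∗) gives $\Pr[\mathsf R,Y=\ell]\ge c/\sigma$. It also gives $\Pr[Y=\ell]\le C/\sigma$ and $\Pr[\mathsf R]\le C\beta/\sigma$. This proves (5).

Suppose that $\succ$ uses $N^+$. Up to $\tau$ erroneous outcomes:

- $N^+(A,B)$ is at least the number of retained rows that contain $A$, avoid $B$, and have $Y\ge\ell$.
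- $N^+(B,A)$ is at most the number of retained rows that contain $B$, avoid $A$, and have $Y\ge\ell+1$.

These two numbers are binomial and do not depend on the outcomes. Their means differ by
$$\gamma=R_iv^k\Pr[\mathsf R,\,Y=\ell]\ge cR_iP_s\ge cC_2\tau k^2.$$
By (5), both means are at most $Ck\gamma$. Chernoff's bound puts each number within $\gamma/4$ of its mean, except with probability $2\exp(-c\gamma/k)$. Since $\gamma/2>2\tau$, we get $A\succ B$.

If $\succ$ uses $N^-$, bound $N^-(B,A)$ from below using $Y\le\ell$, and $N^-(A,B)$ from above using $Y\le\ell-1$. The same calculation applies. A union bound over at most $M^{2k}$ pairs completes the proof. ∎

**Lemma 9.** Every $F$ with $u\le|F|\le d$ and $|F\triangle G|\le4g$ that is contradicted by at most $\tau$ outcomes is $g$-close to $X$.

*Proof.* Suppose that $F$ is not $g$-close to $X$. Name the two sets $F_1,F_2$ so that $s'=|F_1|\ge|F_2|$. Then $|F_1\setminus F_2|\ge k$. Enlarge $F_2$ to size $s'$ using points outside $F_1$. This only makes separation harder.

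Choose $k$-sets $A\subseteq F_1\setminus F_2$ and $B\subseteq F_2\setminus F_1$, and take a row of the class of $s'$. Let $U$ be its count on $F_1\cap F_2$. Let $V,V'$ be its counts on $F_1\setminus(F_2\cup A)$ and $F_2\setminus(F_1\cup B)$. These three counts are independent, and $V$ and $V'$ have the same law. For every integer $j$,
$$\Pr[V\ge j]\Pr[V'\le j]=\Pr[V=j]+\Pr[V>j]\Pr[V<j]\ge\Pr[V=j].$$
So the row separates $(F_1,F_2)$ with probability at least $v^k\Pr[U+V=\ell]=P_{s'}$.

Except with probability $\exp(-cC_2\tau k^2)$, more than $2\tau$ rows separate the pair. Then more than $\tau$ outcomes contradict $F$. There are at most $(M+1)^{4g}$ choices of $F$, so a union bound applies. ∎

Let $\mathsf E(X,G)$ be the conjunction of those of Lemmas 7–9 whose hypotheses $X$ and $G$ satisfy. Fix blocks as in Lemma 5. Call a block *good for $S'$* if it is sound for $(S,S')$ and has at most $\tau$ erroneous outcomes. Since $N\ge20e/\tau$, at least $0.9N$ blocks are good for $S'$. This holds for every $S'$ of size at most $4d$, including sets computed from the outcomes.

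*Every output is correct.* If $S'$ is output, some block that is good for $S'$ approves it. Put $X=h_j(S)$ and take $F\in\mathsf F_j(S')$. This set is $g$-close to $h_j(S')$ by approval, and to $X$ by Lemma 9. Hence $|X\triangle h_j(S')|\le4g$, so $X$ itself belongs to $\mathsf F_j(S')$. Approval now says that $X$ is $g$-close to $h_j(S')$. By injectivity, $S'$ is $g$-close to $S$. This argument does not require the guess $s$ to be correct.

*There is an output.* Consider the guess $s=|S|$. In a wide class, Lemmas 7 and 5(c) show that $S_1$ is $4D$-close to $S$. In either kind of class, Lemma 8 shows that $h_j(S)$ is dominant in every block that is good for $S_1$. By Lemmas 3 and 5(c), $S_2$ is $4g$-close to $S$. So Search is called on $S_2\cap S$, which is a subset of $S$ missing at most $4g$ items.

Suppose that $S'\subseteq S$ misses at most $4g$ items and is not output. At least $0.4N$ good blocks do not approve it. In each of them, $X=h_j(S)$ belongs to $\mathsf F_j(S')$, so $L_j$ is a member that is not $g$-close to $h_j(S')$.

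By Lemma 9, $L_j$ is $g$-close to $X\supseteq h_j(S')$. Thus $|h_j(S')\setminus L_j|\le g$, and so
$$|L_j\setminus h_j(S')|>g\ge|L_j\setminus X|.$$
It follows that $L_j$ contains $h_j(x)$ for some $x\in S\setminus S'$. One such $x$ is listed in at least $0.4N/(4g)\ge N/(10k)$ blocks, and Search tries it. After at most $4g$ such steps, a set is output.

#### 4) Decoding complexity

The inner matrix has $d^{O(g)}$ rows by Lemmas 2(b) and 6, and $M=d^{O(1)}$. In one block, the scores, comparisons, dominant sets, and each family $\mathsf F_j(S')$ therefore take time $d^{O(g)}$.

There are at most $d$ guesses and $d^{O(g)}$ initial calls to Search. Each search tree has depth at most $4g$ and branching $O(k^2d)$. Lifting and list recovery take time $\mathrm{poly}(N,d,\ln n)$. The total is $d^{O(g)}\mathrm{poly}(\ln n,e)$, which proves Theorem 3. ∎

### C. Second proposed algorithm

For a large gap, $\Lambda$ is superpolynomial in $d$, and a polynomial scheme must allow more mistakes. The next theorem matches Theorem 2 up to a polynomial in the cost and a constant factor in the accuracy.

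**Theorem 4.** For all $\ell\ge0$, $\ell+2\le u\le d\le n$, $e\ge0$, and $g\le\Delta<d$, there is a non-adaptive scheme with accuracy $O(\Delta)$ and $(d\Phi)^{O(1)}(\ln n+e)$ tests. Its decoder is deterministic and runs in time $\mathrm{poly}(d,\Phi,\ln n,e)$.

It suffices to give an inner scheme with $(d\Phi)^{O(1)}$ rows and decoding time that has the following property. For each fixed $X$, with probability at least $1-2/M$, it returns a set $Cr$-close to $X$ on every outcome vector without errors.

Indeed, if $Cr>d$, the empty set is an acceptable output. Otherwise, apply Lemma 5 with $N'=20e$, discard inner outputs with more than $4d$ points, and lift. At most $N/20$ blocks contain an error, so Lemma 5(c) gives the theorem.

#### 1) Choice of procedure

Put $c_0=1000$ and $b=4c_0k$, and let $s=|X|$. A *coarse query* on a set $P$ answers "no" if $P\cap X=\emptyset$ and "yes" if $|P\cap X|\ge b$. Otherwise its answer is arbitrary.

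**Algorithm 2** (inner decoder).

1. If $u\le c_0k$, every test is a coarse query. Run the cell procedure below with $s_0=d$, and stop.
2. Put $m_0=c_0k$ if $c_0r\le u$, and $m_0=c_0r$ otherwise. Decide that $m>m_0$ or that $m<4m_0$.
3. If the decision is $m>m_0$, run the linear program below.
4. If the decision is $m<4m_0$ and $c_0r>u$, output $\emptyset$. Here $s\le5c_0r$.
5. If the decision is $m<4m_0$ and $c_0r\le u$, run the cell procedure with $s_0=5u\ge s$. Here $m<b$, so testing $[M]\setminus P$ and negating the outcome is a coarse query on $P$.

The inner matrix contains the rows for every branch that the known parameters permit.

Step 2 takes a majority over $O(\ln M)$ random rows of density $u/(u+2m_0)$. Put $\theta=2m_0u/(u+2m_0)\ge500k$. At $m=m_0$, the count of such a row has mean at most $u-\theta/2$. At $m=4m_0$, the mean is at least $u+\theta-k$. In both cases the variance is at most $2\theta$.

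By Chebyshev's inequality and monotonicity in $s$, a row is forced negative with probability at least $0.9$ when $m\le m_0$. It is forced positive with probability at least $0.9$ when $m\ge4m_0$. The decision is therefore true except with probability $1/M$.

#### 2) The cell procedure

If $s_0\le c_0r$, output $\emptyset$. Otherwise form $\lceil r/k\rceil$ groups, each with $K=\lceil600s_0/\lceil r/k\rceil\rceil$ cells. Take a universal family of $M^{O(1)}$ maps from points to cells. For each map and each group, make a coarse query on every union of $b$ cells of the group.

In each group, mark a set of cells such that all its $b$-subsets answered "yes" and all $b$-subsets of its complement answered "no". The set of cells meeting $X$ qualifies, and any two qualifying sets are $b$-close. As in Lemma 3, the qualifying sets can be listed by adding one cell at a time.

The number of queries and the time are polynomial in $M$ and in
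$$\sum_{i\le b}\binom Ki\le(\mathrm eK/b)^b\le(s_0/r)^b\le\Phi^{O(1)}.$$
In Step 1, the last inequality holds because $kd/(ur)\ge s_0/(c_0r)>1$. In Step 5, it holds because $u/r\ge c_0$.

Each map has at most $L=2b\lceil r/k\rceil\le16c_0r$ misclassified cells. Output the points whose cell is marked for at least half of the maps.

Suppose that a set $E$ of $4L$ points is misclassified. A point of $E$ shares its cell with another point of $X\cup E$ for a fraction of the maps that is at most $(s_0+4L)/(600s_0)<1/8$. For at least $3/8$ of the maps, it is therefore the only point of $E$ in a misclassified cell. This gives $4L\cdot3/8\le L$, a contradiction.

#### 3) The linear program

In Step 3 we have $u>c_0k$, $m>c_0k$, and $s\ge c_0r$. Each row is drawn by choosing its size uniformly from $\{0,\dots,M\}$ and then choosing a uniform set of that size.

Write $x(T)=\sum_{i\in T}x_i$. The decoder finds any $x\in[0,1]^M$ with
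$$x(T)\le u-1\ \text{ for negative rows},\qquad x(T)\ge\ell+1\ \text{ for positive rows},$$
and outputs $\{i:x_i\ge1/2\}$. The indicator vector of $X$ is feasible.

For the analysis, put $p=u/(u+m)$ and $v=p(1-p)$. Then $k/v\le3kd/u+ku/m$. If $c_0r\le u$, the last term is at most $u$. Otherwise $m>u$, and it is at most $k$. In both cases,

$$(1+k/(vr))^k\le\Phi^{O(1)}. \tag{6}$$

A *type* consists of a partition of $[M]$ into at most four parts $V_i$, together with counts $0\le j_i\le|V_i|$. Each part has at least $r$ points and lies inside or outside $X$. Call the type *cheap* if some $q$ with $q(1-q)\ge v/2$ satisfies $\big|j_i-q|V_i|\big|\le50k$ for all $i$.

Since $\binom Mj^{-1}\ge q^j(1-q)^{M-j}$, a row has the counts of a given cheap type with probability at least
$$\frac1{M+1}\prod_i\Pr[\mathrm{Bin}(|V_i|,q)=j_i]\ge\frac1\Gamma,\qquad\Gamma=(M\Phi)^{O(1)}.$$
The last inequality uses Lemma 1(a,b) and (6).

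Take a grid of $(4M+1)^M$ vectors that approximates $[0,1]^M$ within $\ell_1$-distance $1/4$. For each grid vector $\tilde x$, consider the two events
$$\{|T\cap X|=\ell,\ \tilde x(T)>u-\tfrac12\},\qquad\{|T\cap X|=u,\ \tilde x(T)<\ell+\tfrac12\}.$$
We use $C\Gamma M^2\ln M$ rows. Except with probability $1/M$, every such event of probability at least $1/(4M\Gamma)$ occurs for some row.

Let $\bar x(V)=x(V)/|V|$. Every feasible $x$ and every cheap type then satisfy

$$\sum_ij_i\bar x(V_i)\ \begin{cases}\le u&\text{if the counts inside $X$ total }\ell,\\ \ge\ell&\text{if the counts inside $X$ total }u.\end{cases} \tag{7}$$

To see this, note that the sum is the mean of $x(T)$ over rows of that type. Suppose that (7) fails, and let $\tilde x$ approximate $x$. Since $0\le\tilde x(T)\le M$, the corresponding event has conditional probability at least $1/(4M)$. Some row realizes it, and $x$ violates the constraint of that row.

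We apply (7) three times. Put $\bar X=[M]\setminus X$.

*Most defectives have large values.* Put $p'=p+40k/s$. Since $m>c_0k$, we have $p'(1-p')\ge v/2$. On the partition $(X,\bar X)$, the counts $(\ell,\lceil p'|\bar X|\rceil)$ and $(u,\lfloor p|\bar X|\rfloor)$ are both cheap.

Subtracting the two inequalities in (7) gives $(p'-p)x(\bar X)\le2k$, so $x(\bar X)\le s/20$. The second inequality then gives $\bar x(X)\ge1-k/u-1/20\ge0.9$. Hence at least $0.6s$ points of $X$ have $x_i\ge3/4$.

Now put $R=9r\le s/10$ and $a=\min\{\lfloor pR\rfloor,R-9k\}$, so that $|a-pR|\le9k$. In the types below, the last part $V$ always has count $\lfloor p|V|\rfloor$, which we omit.

*There are fewer than $R$ false positives.* Suppose that $B\subseteq\bar X$ has $R$ points, all with $x_i\ge1/2$. On the partition $(X,B,\bar X\setminus B)$, the counts $(\ell,a+5k)$ and $(u,a)$ are cheap. Subtracting in (7) gives $5k/2-k\le k$, a contradiction.

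*There are fewer than $R$ false negatives.* Suppose that $A\subseteq X$ has $R$ points, all with $x_i<1/2$. Choose $A'\subseteq X$ with $R$ points, all with $x_i\ge3/4$. On the partition $(A,A',X\setminus(A\cup A'),\bar X)$, use the counts
$$(a,\ a+9k,\ \ell-2a-9k)\qquad\text{and}\qquad(a+9k,\ a,\ u-2a-9k).$$
The third counts lie in $[0,s-2R]$, because $a\le u/10$ and $R-a\le m/10+9k$. Both types are cheap with $q=p$. Subtracting in (7) gives $9k/4-k\le k$, a contradiction.

The output is therefore $9r$-close to $X$. The linear program has size $(d\Phi)^{O(1)}$ and is solved in polynomial time. This proves Theorem 4. ∎

## VI. Conclusion

The exponential dependence on the threshold in earlier schemes for TGT with a gap is unnecessary, both in the number of tests and in the decoding time. At Damaschke's accuracy, the number of tests is governed by $\Lambda$, and decoding takes time $d^{O(g)}\mathrm{poly}(\ln n,e)$. At coarser accuracies, tests and time are both governed by $\Phi$, up to a polynomial and a constant factor in accuracy. The lower bounds behind these statements assume $n\ge8d^2$.

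Three questions remain. Without erroneous outcomes, Theorems 1 and 3 differ by a factor $k^{O(1)}d\ln d$. The lower bound of [5] accounts for most of this when the thresholds are constant, but the case of growing thresholds is open. It is also open whether the polynomial loss in Theorem 4 can be removed. Finally, it would be useful to have explicit matrices with the same parameters.
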